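# Confidence Sets for Individual Covariate Effects on an Unknown Smooth Manifold: Latent Dimension and the Cost of Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Varying coefficients in quantile regression are often read as statements about individuals. We ask how precisely data can confirm such statements when the form of the heterogeneity is not assumed. We use a linear random coefficient model of fixed dimension, with bounded coefficients that are independent of the covariates. The covariates have a smooth positive density on a possibly bounded convex set, with tails no heavier than Cauchy.

We construct one confidence set for the law of the coefficients that is valid for every law in this model. We then bound its Wasserstein diameter when the law happens to lie on an unknown smooth manifold of dimension $k$. If the response is nowhere monotone along the manifold, the rate is $n^{-1/2}$ for $k=1$ and $n^{-1/(2k-1)}$ for $k\ge2$. If the response is uniformly monotone at some point, the rate is $n^{-1/4}$ for $k=1$, while for $k\ge2$ no procedure attains a polynomial rate. The three polynomial rates hold up to logarithms and are optimal in the worst case over laws on the manifold. In these three cases, all sufficiently smooth averages of the individual effects are determined simultaneously at a nearly root-$n$ rate.

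**Keywords** Honest confidence set; Latent heterogeneity; Minimax rate; Quantile regression; Random coefficients; Varying covariate effects

## 1 Introduction

Heterogeneous covariate effects are usually reported as findings about people. In the dialysis study discussed by Peng et al (2014), the coefficient of restless leg syndrome is sizeable at low quantiles of survival time and close to zero at high ones. This is taken to suggest that the symptom matters for frail patients only. Peng et al (2014), and Zheng et al (2015) in high dimensions, showed how to retain covariates with such partial effects under the global model

$$Q_Y(\tau\mid Z)=Z^T\beta(\tau),\qquad \tau\in\Delta. \tag{1}$$

Model (1) describes conditional distributions. To speak about individuals, one gives each of them a coefficient vector:

$$Y=Z^TB,\qquad Z=(1,X^T)^T\in\mathbb R^p,\qquad B\sim\mu\ \text{ independent of }X. \tag{2}$$

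When $\Delta=(0,1)$, model (1) is generated by $B=\beta(U)$ with $U$ uniform (Koenker, 2005). The individual reading of $\beta$ therefore makes two assertions: one latent index drives all heterogeneity, and the response increases in that index at every covariate value. These assertions matter. In Example 1 below, a covariate affects every individual although its coefficient in (1) vanishes on $\Delta$. We study what the data can establish about $\mu$ when neither assertion is assumed.

Existing results for (2) are discouraging. Beran and Hall (1992) and Beran and Millar (1994) established identification and consistency. Polynomial rates are available when the covariates have heavy tails (Hoderlein et al, 2010; Holzmann and Meister, 2020; Lim et al, 2025). With bounded covariates the problem is limited-angle tomography. Rates are then logarithmic under ordinary smoothness, and the known polynomial rates require $\mu$ to have a supersmooth density (Hohmann and Holzmann, 2016; Gaillac and Gautier, 2022). Means and variances suffice to decide whether a covariate matters at all (Hermann and Holzmann, 2021), but they do not say for whom.

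In this paper, we show that much more is possible when $\mu$ lies on a smooth manifold of dimension $k$, that is, when $B$ depends on $k$ latent indices. We assume bounded coefficients, fixed $p$ and a regular design (C1 below). We consider confidence sets that are valid for *all* laws in the model, whether or not they are low dimensional. Table 1 gives their optimal diameter. A single convex confidence set attains the three polynomial entries without knowledge of the manifold, its dimension or the design density.

**Table 1.** Optimal Wasserstein diameter under C1–C2, in the worst case over laws on the manifold, up to logarithmic factors.

| | Nowhere monotone | Uniformly monotone at some point |
|---|---|---|
| $k=1$ | $n^{-1/2}$ | $n^{-1/4}$ |
| $k\ge2$ | $n^{-1/(2k-1)}$ | slower than every power of $n$ |

Monotonicity, on which quantile regression rests, is thus the obstacle to learning about individuals. Smooth global quantile models occupy the upper right cell. Their individual reading can be confirmed at a polynomial rate, and a second latent index destroys this. To our knowledge, no polynomial rate was previously known for these laws with bounded or Gaussian covariates and unrestricted alternatives.

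Several ingredients have precedents. Our statistic is the Hough transform, studied in regression by Goldenshluger and Zeevi (2004). The distinction between visible and invisible frequencies comes from tomography (Quinto, 1993). The exponent $2k-1$ is familiar from Radon inversion with complete data (Korostelev and Tsybakov, 1993), and $n^{-1/4}$ from overfitted mixtures (Chen, 1995). Majorants that touch a function on the support of a measure are classical in moment problems and in spike recovery (de Castro and Gamboa, 2012). The new step is to build such majorants along a manifold from visible frequencies, with a remainder smooth enough to be absorbed.

## 2 The Proposed Methods

### 2.1 Estimation by residual counts

We observe $n$ independent copies $(Y_i,Z_i)$ from (2), with $p\ge2$. Let $\mathbb B\subset\mathbb R^p$ be a known closed ball centered at the origin, and let $\mathcal P$ be the set of all probability laws on $\mathbb B$. We assume throughout that $\mu\in\mathcal P$. For $c\in\mathbb R^p$, $h>0$ and $\nu\in\mathcal P$, define

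$$H_n(c,h)=\frac1n\sum_{i=1}^n I(|Y_i-Z_i^Tc|\le h),\qquad H_{n,\nu}(c,h)=\frac1n\sum_{i=1}^n\nu\{b:|Z_i^T(b-c)|\le h\}.$$

These are the observed and predicted proportions of small residuals. We compare them by

$$D_n(\nu)=\sup_{c,h}\big|H_n(c,h)^{1/2}-H_{n,\nu}(c,h)^{1/2}\big|.$$

The proposed estimator $\hat\mu_n$ is any law that minimizes $D_n$ over $\mathcal P$ to within $1/n$. For a fixed $\alpha\in(0,0.1]$, the proposed confidence set is

$$\mathcal S_n=\{\nu\in\mathcal P:D_n(\nu)\le2\epsilon_n\},\qquad \epsilon_n=2\left\{\frac{(2p+2)\log(2n+1)+\log(8/\alpha)}{n}\right\}^{1/2}.$$

The constraints defining $\mathcal S_n$ are linear in $\nu$. No bandwidth or penalty is chosen.

### 2.2 Asymptotic results

Write $z(x)=(1,x^T)^T$ and $|\cdot|$ for the Euclidean norm. Smooth means infinitely differentiable. We use the following conditions.

**C1** $X$ has a density $f$ that is smooth and positive on an open convex set $\mathcal X$, vanishes elsewhere, and satisfies $\sup_x|z(x)|^pf(x)<\infty$.

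**C2** $M$ is a smooth embedded $k$-dimensional submanifold of $\mathbb R^p$, with $k\ge1$, not necessarily connected. The set $K\subset M$ is nonempty and compact, lies in the interior of $\mathbb B$, and is the closure of its interior in $M$.

Condition C1 covers normal covariates and covariates that are uniform on an arbitrarily small cube. Let $\mathcal P(K)$ be the set of all laws on $K$. These laws need not have densities.

Let $T_bM$ be the tangent space at $b$. We call $K$ *nowhere monotone* if there are no $b\in K$ and $e\in T_bM$ such that $z(x)^Te>0$ for all $x\in\mathcal X$. Informally, the response functions of neighboring individuals cross within the covariate range. We call $b\in K$ a *uniformly monotone point* if some $e\in T_bM$ satisfies

$$\inf_{x\in\mathcal X}z(x)^Te/|z(x)|>0.$$

Let $W_1$ be the Wasserstein distance, the largest difference between the means of a 1-Lipschitz function. Let $\|\varphi\|_m$ be the largest supremum norm of the partial derivatives of $\varphi$ of order at most $m$, and put

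$$d_m(\mu,\nu)=\sup\Big\{\int\varphi\,d(\nu-\mu):\ \varphi\text{ smooth},\ \|\varphi\|_m\le1\Big\}.$$

On $\mathcal P$, the distances $d_1$ and $W_1$ agree up to constant factors. The population version of our criterion is

$$D(\mu,\nu)=\sup_{c,h}\big|A_\mu(c,h)^{1/2}-A_\nu(c,h)^{1/2}\big|,\qquad A_\nu(c,h)=\int \mathrm{pr}\{|Z^T(b-c)|\le h\}\,d\nu(b).$$

**Theorem 1.** *Under C1–C2 there is a constant $C$, depending only on $f$, $\mathbb B$, $M$ and $K$, such that the following hold for all $\mu\in\mathcal P(K)$ and all $\nu\in\mathcal P$, with $D=D(\mu,\nu)$.*

*i. If $k=1$ or $K$ is nowhere monotone, then $d_{k+1}(\mu,\nu)\le CD$.*

*ii. If $k=1$, then $W_1(\mu,\nu)\le CD^{1/2}$.*

*iii. If $K$ is nowhere monotone, then $W_1(\mu,\nu)\le CD$ for $k=1$, and $W_1(\mu,\nu)\le CD^{2/(2k-1)}$ for $k\ge2$.*

Only $\mu$ is required to lie on $K$. The competitor $\nu$ is arbitrary, so the data can confirm the low-dimensional structure without its being assumed.

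**Theorem 2.** *For every $n$ and every $\mu\in\mathcal P$, with probability at least $1-\alpha$,*

$$\mu\in\mathcal S_n\qquad\text{and}\qquad D(\mu,\nu)\le5\epsilon_n\ \text{ for all }\nu\in\mathcal S_n\cup\{\hat\mu_n\}.$$

*If C1–C2 hold and $\mu\in\mathcal P(K)$, then on the same event all these $\nu$ satisfy the conclusions of Theorem 1 with $D$ replaced by $5\epsilon_n$.*

We turn to optimality. A confidence set is *honest* if it covers the true law with probability at least $1-\alpha$ under every law in $\mathcal P$. Let $r_n(K)$ be the infimum of those $r$ for which some honest set has $W_1$-diameter at most $r$ with probability at least $1-\alpha$ under every $\mu\in\mathcal P(K)$.

**Theorem 3.** *Assume C1–C2. The following hold for all large $n$, with constants $c>0$ that depend neither on $n$ nor on the confidence set.*

*i. $r_n(K)\ge cn^{-1/2}$. If $k\ge2$, then $r_n(K)\ge cn^{-1/(2k-1)}$.*

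*For the remaining parts, let $\mu\in\mathcal P(K)$ dominate a positive multiple of surface measure on a neighborhood in $M$ of a point $b_*$.*

*ii. If $k=1$ and $b_*$ is uniformly monotone, every honest set has $W_1$-diameter at least $cn^{-1/4}$ with probability at least $1/2$ under $\mu$.*

*iii. Let $k\ge2$, $m\ge1$ and $\delta>0$. If $b_*$ is uniformly monotone, every honest set has $d_m$-diameter at least $cn^{-\delta}$ with probability at least $1/2$ under $\mu$. If $M$ is also real analytic, $n^{-\delta}$ can be replaced by $(\log n)^{-2m}$.*

*iv. The bound $cn^{-\delta}$ in (iii) also holds without uniform monotonicity if $X$ has moments of all orders and $M$ is, near $b_*$, a cylinder in the intercept direction $(1,0,\dots,0)^T$.*

Uniformly monotone points form an open subset of $M$, so if $K$ has one, it has one in its relative interior. Theorems 1–3 therefore give Table 1, with $n/\log n$ in place of $n$ in the upper bounds. The alternatives used for (i), (iii) and (iv) lie on $K$, so those obstructions remain even when $K$ is known.

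### 2.3 Inference

For any bounded function $\varphi$, the range of $\int\varphi\,d\nu$ over $\mathcal S_n$ is a confidence interval for $E\varphi(B)$. These intervals hold simultaneously, so $\varphi$ may be chosen after seeing the data.

To study a partial effect, fix a reference value $z_0=z(x_0)$ with $x_0\in\mathcal X$, and a smooth weight $w\ge0$ that is not identically zero. Then

$$\Lambda_j(\mu)=E\{B_j^2\,w(z_0^TB)\}$$

measures the effect of covariate $j$ among individuals whose response at $z_0$ would fall where $w$ is positive. It vanishes exactly when almost none of them is affected. In the cases covered by Theorem 1(i), its interval has length $O(\epsilon_n)$.

Suppose now that (1) holds on $(0,1)$, that $\beta$ is smooth on $[0,1]$ with values inside $\mathbb B$, and that $\inf_{\tau,x}z(x)^T\beta'(\tau)/|z(x)|>0$. Then $\mu$ is the law of $\beta(U)$, as the classical identification results already imply. Theorem 2 makes this quantitative. With probability at least $1-\alpha$, every law $\nu\in\mathcal S_n$ satisfies

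$$\Big|\int\varphi\,d\nu-\int_0^1\varphi\{\beta(\tau)\}\,d\tau\Big|\le C\|\varphi\|_2\,\epsilon_n\qquad\text{for all smooth }\varphi.$$

If $\beta_j$ vanishes on $(\tau_1,\tau_2)$ and $w$ is supported between the corresponding quantiles at $z_0$, the upper confidence limit for $\Lambda_j$ is therefore $O(\epsilon_n)$.

This order is sharp up to the logarithm. In the proof of Theorem 3(ii), perturb coordinate $j$ on an arc where $w>0$. The resulting law cannot be reliably distinguished from $\mu$, yet it has $\Lambda_j\ge cn^{-1/2}$. A flat stretch of a coefficient plot can thus conceal individual effects of order $n^{-1/4}$ in root mean square and, up to logarithms, no larger ones.

### 2.4 An extension to a binary covariate

Let $J\in\{0,1\}$ be a further covariate, and let $Y=B_{0J}+X^TS$, where $(B_{00},B_{01},S)$ is independent of $(X,J)$. The law of the individual effect $B_{01}-B_{00}$ is not identified in general. Compute the set $\mathcal S_n$ separately in the two arms. Let $\mathcal S_n^*$ contain the joint laws whose margins for $(B_{0a},S)$, $a=0,1$, lie in the respective sets.

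**Theorem 4.** *Suppose that both margins belong to $\mathcal P$. Conditionally on positive arm sizes, $\mathcal S_n^*$ has coverage at least $1-2\alpha$. If in truth $B_{0a}=\psi_a(S)$ for unknown Lipschitz functions $\psi_a$, then on the coverage event the $W_1$-diameter of $\mathcal S_n^*$ is at most a constant times the sum of the diameters in the two arms.*

When this condition holds and Theorem 1 applies in each arm, the joint law of the potential outcomes is determined at the slower of the two rates.

## 3 Examples

**Example 1.** Let $X$ be uniform on $(-1,1)$ and $Y=B_0+XB_1$, where $B_0$ is uniform on $[-2,2]$ and $B_1$ is an independent random sign. For $|y|\le1$ we have $\mathrm{pr}(Y\le y\mid X)=(y+2)/4$. Model (1) therefore holds on $\Delta=(1/4,3/4)$ with slope zero, although $X$ affects everyone. The law $\mu$ lies on two segments, so $k=1$. Our interval for $EB_1^2$ shrinks to the true value 1 at rate $\epsilon_n$.

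**Example 2.** Let $X$ be normal. Then $K$ is nowhere monotone exactly when the intercept direction is never tangent to it. Suppose the slopes are uniform on a smooth embedded arc and the intercept is a smooth function of them. The diameter of $\mathcal S_n$ is then $O(\epsilon_n)$. Now add an independent uniform error, of any fixed positive width, to the intercept. By Theorem 3(iv), no polynomial rate remains possible.

**Example 3.** Let $\mathcal X$ be bounded and $p\ge3$. Let the slopes $S$ have an arbitrary law on a closed ball, and let the intercept be $\psi(S)$, where $\psi$ is smooth and $-\nabla\psi\in\mathcal X$ on that ball. The vector $z(-\nabla\psi)$ is normal to the graph of $\psi$, so the graph is nowhere monotone. The optimal rate is $n^{-1/(2p-3)}$ up to logarithms, although the covariates are bounded and $\psi$ is unknown.

## 4 Remarks

The structure need only hold approximately. Since $D$ satisfies the triangle inequality, our diameter bounds hold for every $\mu\in\mathcal P$ with $\epsilon_n$ replaced by $\epsilon_n+\inf_{\mu_0\in\mathcal P(K)}D(\mu,\mu_0)$.

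Table 1 omits sets that have a monotone direction but no uniformly monotone point. Theorem 1(i)–(ii) and Theorem 3(i) and (iv) give partial information about them. For bounded $\mathcal X$ this is a boundary case, because a monotone direction is uniformly monotone on every compact subset of $\mathcal X$.

Our results concern statistical precision. The constants come partly from a compactness argument and may be large, and we have not developed an algorithm or a numerical study. Unbounded coefficients, censoring and growing $p$ are not covered.

## Appendix A: Proof of Theorem 1

Write $\sigma=\nu-\mu$, $d_m=d_m(\mu,\nu)$ and $D=D(\mu,\nu)\le1$. Constants never depend on $\mu$, $\nu$, the test function $\varphi$ or the scale $h$. Fourier transforms are $\hat\varphi(\xi)=\int\varphi(b)e^{-i\xi^Tb}db$. Define

$$\Gamma=\{\lambda z(x):\lambda\ne0,\ x\in\mathcal X\},\qquad\kappa(v)=\mathrm{pr}(|Z^Tv|\le1).$$

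The cone $\Gamma$ is open, and $A_\nu(c,h)=\int\kappa\{(b-c)/h\}\,d\nu(b)$. The direction $\Theta=Z/|Z|$ has density $|z(x)|^pf(x)$ on the unit sphere, which is bounded by C1. Since $|Z|\ge1$,

$$\kappa(v)\le\mathrm{pr}(|\Theta^Tv|\le1)\le C\min(1,|v|^{-1}). \tag{3}$$

### A.1 Visible functions

**Lemma 1.** *If $\hat\Psi$ is smooth with compact support in $\Gamma$, then $\Psi=L*\kappa(\cdot/a)$ for some $a>0$ and some Schwartz function $L$. In particular, $|\int\Psi\,d\sigma|\le C_\Psi D$.*

*Proof.* Let $\hat L$ be smooth with compact support in $\Gamma$. One-dimensional Fourier inversion gives

$$\int L(w)\,I\{|z^T(v-w)|\le a\}\,dw=\frac1\pi\int\hat L(\lambda z)\,\frac{\sin a\lambda}{\lambda}\,e^{i\lambda z^Tv}\,d\lambda.$$

Integrate against $f(x)\,dx$ and substitute $\xi=(\xi_0,\xi')=\lambda z(x)$, so that $d\xi=|\lambda|^{p-1}d\lambda\,dx$. The transform of $L*\kappa(\cdot/a)$ is then $\hat L$ times

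$$2(2\pi)^{p-1}\,\frac{\sin a\xi_0}{\xi_0|\xi_0|^{p-1}}\,f(\xi'/\xi_0).$$

For small $a$, this multiplier is smooth and positive near the support of $\hat\Psi$. Dividing $\hat\Psi$ by it defines $\hat L$. Finally, $\int\Psi\,d\sigma=\int L(c)(A_\nu-A_\mu)(c,a)\,dc$ and $|A_\nu-A_\mu|\le2D$. ∎

The next lemma is a compactness inequality of Ehrling type.

**Lemma 2.** *For every $m\ge1$ and $\eta>0$, we have $d_{m+1}\le\eta\,d_m+C_{m,\eta}D$.*

*Proof.* Consider the closure in $C^m(2\mathbb B)$ of the linear space of functions in Lemma 1. Letting $\hat\Psi$ concentrate at a point shows that it contains $e^{i\xi^Tb}$ for each $\xi\in\Gamma$. Differentiating in $\xi$ shows that it contains every polynomial multiple of this function. By the Weierstrass theorem it contains every smooth function.

The set $\{\|\varphi\|_{m+1}\le1\}$ is precompact in $C^m(2\mathbb B)$. Given $\eta'>0$, finitely many functions $\Psi$ therefore approximate all its members to within $\eta'$. Multiplying $\varphi-\Psi$ by a fixed cutoff that equals one on $\mathbb B$ and is supported in $2\mathbb B$ gives $|\int(\varphi-\Psi)\,d\sigma|\le C_m\eta'd_m$. Take $\eta'=\eta/C_m$ and apply Lemma 1 to each $\Psi$. ∎

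### A.2 Charts and wave packets

Assume from now on that $k=1$ or that $K$ is nowhere monotone. Say that $b_*\in K$ has type A if some $z=z(x)$ with $x\in\mathcal X$ is normal to $T_{b_*}M$. Otherwise it has type B, and we take any $z=z(x)$ with $x\in\mathcal X$.

At a point of type B, the normal space misses the open convex cone $\{\lambda z(x):\lambda>0,\ x\in\mathcal X\}$. Separating the two gives a tangent vector $e$ with $z(x)^Te>0$ on $\mathcal X$. Hence all points have type A when $K$ is nowhere monotone, and type B arises only when $k=1$. In both cases $k<p$.

Choose smooth coordinates $F=(u,t)\in\mathbb R^k\times\mathbb R^{p-k}$ near $b_*$, with $F(b_*)=0$, in which $M=\{t=0\}$. In type A we arrange that $\nabla t_1(b_*)=z$. In type B we take $u=z^T(b-b_*)$. Define the frequency set

$$\Omega=\begin{cases}\{(\omega,\omega'):|\omega|\le2,\ |\omega'|\le3,\ |\omega_1'|\ge1/2\}&\text{in type A},\\ \{(\omega,\omega'):1/2\le|\omega|\le2,\ |\omega'|\le3\}&\text{in type B}.\end{cases}$$

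Fix $\rho>0$ and a function $\Psi$ as in Lemma 1 such that $\hat\Psi=1$ within distance $2\rho$ of $E=\{\lambda z:1/2\le|\lambda|\le3\}$. Multiply every coordinate except the distinguished one by a small constant. On a small enough neighborhood $U$ of $b_*$, the Jacobian matrix $F'$ then satisfies

$$\mathrm{dist}\{F'(b)^T\zeta,\,E\}\le\rho\qquad(b\in U,\ \zeta\in\Omega). \tag{4}$$

We may assume that $F(U)$ is a product of centered balls of radius at most one, that $F$ is Lipschitz on $U$, and that the chart extends beyond the closure of $U$.

Let $V\in\mathbb R^{p-k}$ have a smooth density supported within distance $1/2$ of the first unit vector. Put

$$g(t)=\tfrac13E\{4\cos(V^Tt)-\cos(2V^Tt)\}.$$

This is a Schwartz function with spectrum in $\{|\omega'|\le3,\ |\omega_1'|\ge1/2\}$. It satisfies

$$0\le1-g(t)=\tfrac23E\big[\{1-\cos(V^Tt)\}^2\big]\le C\min(1,|t|^4). \tag{5}$$

Let $w_k(h)=h$ for $k\ge2$, and let $w_1(h)=h\{1+\log(1/h)\}$.

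**Lemma 3.** *Fix a smooth $\chi$ with compact support in $U$, and let $G(t)$ be $g(t)$ or $t_lg(t)$ for some $l$. For $0<h\le1/2$, let $q(u)=\int e^{i\omega^Tu/h}\,\pi(d\omega)$. Suppose that $\pi$ has total variation at most $C_0h^{-k}$ and is supported on $\{|\omega|\le2\}$ in type A and on $\{1/2\le|\omega|\le2\}$ in type B. Then, for each $r\ge1$, the function $P=\chi\,q(u)\,G(t/h)$ satisfies*

$$\Big|\int P\,d\sigma\Big|\le C\|q\|_\infty h^{-k}\{Dw_k(h)^{1/2}+D^2\}+Ch\,d_r.$$

*Proof.* Write $\Psi_h=h^{-p}\Psi(\cdot/h)$, and define $L_h$ in the same way. We treat $P-P*\Psi_h$ and $P*\Psi_h$ in turn.

The function $P$ is a superposition, of total mass $O(h^{-k})$, of the functions $e_\zeta=\chi\exp(i\zeta^TF/h)$ with $\zeta\in\Omega$. The transform of $e_\zeta-e_\zeta*\Psi_h$ is $\{1-\hat\Psi(h\xi)\}\hat e_\zeta(\xi)$. Where the first factor is nonzero, (4) shows that the phase $\zeta^TF(b)/h-\xi^Tb$ has gradient of norm at least $c(h^{-1}+|\xi|)$ on $U$. Its higher derivatives are $O(h^{-1})$. For such $\xi$, repeated integration by parts gives

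$$|\hat e_\zeta(\xi)|\le C_N(h^{-1}+|\xi|)^{-N}\qquad\text{for every }N.$$

Fourier inversion with $N=r+p+k+1$ yields $\|P-P*\Psi_h\|_r\le Ch$. This accounts for the term $Ch\,d_r$.

For the other part, Lemma 1 gives

$$\int P*\Psi_h\,d\sigma=h^{-p}\int(P*L_h)(c)\,(A_\nu-A_\mu)(c,ah)\,dc. \tag{6}$$

Put $R=h^{-p}|P|*|L_h|$. Integration in the coordinates $(u,t)$ shows that $\int R\le C\|q\|_\infty h^{-k}$.

For any $b\in\mathbb R^p$ and any $t$, the set $\{u:|F^{-1}(u,t)-b|\le s\}$ has volume at most $C\min(1,s^k)$, because $F$ is Lipschitz. By (3),

$$\int\kappa\Big\{\frac{b-F^{-1}(u,t)}{ah}\Big\}du\le C\int_0^1\min\{1,(h/s)^k\}\,ds\le Cw_k(h).$$

This bound is uniform in $b$. It is therefore preserved by convolution with $|L_h|$ and integration against $\mu$, which gives

$$\int R(c)A_\mu(c,ah)\,dc\le C\|q\|_\infty h^{-k}w_k(h).$$

Now insert $|A_\nu-A_\mu|\le2DA_\mu^{1/2}+D^2$ in (6) and apply the Cauchy–Schwarz inequality with weight $R$. ∎

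### A.3 Majorants

Cover $K$ by finitely many charts of the above kind. Choose smooth functions $\chi_i\ge0$, compactly supported in them, such that $\chi_0=1-\sum_i\chi_i$ is nonnegative and vanishes on $K$. We use the following consequence of $\nu\ge0$ and $\mu(K)=1$:

$$\varphi_1\le\varphi_2\text{ everywhere},\quad\varphi_1=\varphi_2\text{ on }K\quad\Longrightarrow\quad\int\varphi_1\,d\sigma\le\int\varphi_2\,d\sigma. \tag{7}$$

In particular, if $|\varphi|\le1$, then $\int\chi_0\varphi\,d\sigma\le\int\chi_0\,d\sigma\le C_rd_r$ for every $r$. It remains to treat one chart, with $\chi=\chi_i$.

In that chart, let $\varphi^0(u)=\varphi(u,0)$ and $\varphi^l(u)=\partial_{t_l}\varphi(u,0)$. Using the larger chart and a fixed cutoff, extend these functions to $\mathbb R^k$ with fixed compact support and comparable norms.

We use the Littlewood–Paley decomposition $\psi=\sum_{j\ge0}\Delta_j\psi$ on $\mathbb R^k$. Here $\Delta_0\psi$ has spectrum in $\{|\omega|\le2\}$, and for $j\ge1$ the term $\Delta_j\psi$ has spectrum in $\{2^{j-1}\le|\omega|\le2^{j+1}\}$. The terms satisfy $\|\Delta_j\psi\|_\infty\le C2^{-jr}\|\psi\|_r$. For bounded $\psi$ with fixed compact support, the transform of $\Delta_j\psi$ has $L^1$ norm $O(2^{jk})$.

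*Proof of (i).* Let $m=k+1\ge2$ and $\|\varphi\|_m\le1$. Define

$$\Phi(u,t)=\sum_{j\ge0}g(2^jt)\Big\{\Delta_j\varphi^0(u)+\sum_{l=1}^{p-k}t_l\,\Delta_j\varphi^l(u)\Big\}.$$

The series converges uniformly. Taylor's theorem and (5) give, on $U$,

$$|\Phi-\varphi|\le C|t|^2+C\sum_{j\ge0}\min(1,|2^jt|^4)\,(4^{-j}+2^{-j}|t|)\le C_1|t|^2.$$

By (7), $\int\chi\varphi\,d\sigma\le\int\chi(\Phi+C_1|t|^2)\,d\sigma$.

The function $\chi|t|^2$ and the term $j=0$ have bounded $\|\cdot\|_{m+1}$ norms, so they contribute at most $Cd_{m+1}$. For $j\ge1$, apply Lemma 3 with $h=2^{-j}$ and $r=m+1$. The relevant pairs $(q,G)$ are $(\Delta_j\varphi^0,\,g)$ and $(h\Delta_j\varphi^l,\,t_lg)$. Each has $\|q\|_\infty\le Ch^{k+1}$, so level $j$ contributes at most $Ch(D+d_{m+1})$.

Sum over levels and charts, and take the supremum over $\varphi$. This gives $d_m\le C_2(D+d_{m+1})$. Since $d_m$ is finite, Lemma 2 with $\eta=1/(2C_2)$ proves (i).

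*Proof of (ii).* Mollifying a test function at scale $s\le1$ gives $d_1\le C(s+d_2/s)$. Use (i) and take $s=D^{1/2}$. If $D=0$, part (i) already gives $\nu=\mu$.

*Proof of (iii).* All charts have type A, and we may assume $D>0$. Let $\|\varphi\|_1\le1$, and put

$$\Phi(u,t)=\sum_{j\ge0}g(2^jt)\,\Delta_j\varphi^0(u),\qquad H(t)=\sum_{j\ge0}2^{-j}\{1-g(2^jt)\}.$$

By (5), $|\Phi-\varphi|\le C|t|$ on $U$, all terms of $H$ are nonnegative, and $H(0)=0$. Choose $t_0\ge1$ such that $g(t)\le1/2$ for $|t|\ge t_0$. For $0<|t|\le1$, the first $j$ with $2^j|t|\ge t_0$ shows that $H(t)\ge|t|/(4t_0)$. For a large enough constant $C_3$, we therefore have

$$\varphi\le\Phi+C_3H=2C_3+\sum_{j\ge0}q_j(u)\,g(2^jt),\qquad q_j=\Delta_j\varphi^0-C_32^{-j},$$

on $U$, with equality when $t=0$. Here $\|q_j\|_\infty\le C2^{-j}$. The constant in $q_j$ is admissible in Lemma 3 because type A allows $\omega=0$.

Multiply by $\chi$, apply (7), and fix $h_0\in(0,1]$. The constant $2C_3$ and the term $j=0$ contribute at most $Cd_2$. The terms with $2^{-j}<h_0$ contribute at most $Ch_0$. Lemma 3 with $r=2$ bounds the others. After summing over charts and absorbing $d_2$ by Lemma 2, we obtain

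$$d_1\le C\Big[D+h_0+\sum_{h_0\le h=2^{-j}\le1/2}h^{1-k}\{Dw_k(h)^{1/2}+D^2\}\Big].$$

For $k=1$, take $h_0=D$. The sum is at most $CD+CD^2\{1+\log(1/D)\}\le CD$.

For $k\ge2$, the sum is at most $C(Dh_0^{3/2-k}+D^2h_0^{1-k})$. With $h_0=D^{2/(2k-1)}\ge D$, this equals $C(h_0+h_0^k)\le2Ch_0$. ∎

## Appendix B: Proof of Theorem 2

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al, 2005, Theorem 5.1). Let $P_n$ be the empirical measure of a sample from $P$, and consider a class of sets that picks out at most $N$ subsets of any $2n$ points. Each of

$$\sup_E\frac{P(E)-P_n(E)}{P(E)^{1/2}},\qquad\sup_E\frac{P_n(E)-P(E)}{P_n(E)^{1/2}}$$

is at most $2[\{\log N+\log(4/\delta)\}/n]^{1/2}$ with probability at least $1-\delta$.

Apply this with $\delta=\alpha/2$ to intersections of two half-spaces in the space $\mathbb R^p$ of $(x,y)$, together with the empty set and the whole space. Sauer's lemma gives $N\le(2n+1)^{2p+2}$. With probability at least $1-\alpha$, all these sets satisfy $|P_n(E)^{1/2}-P(E)^{1/2}|\le\epsilon_n$.

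On this event, the sets $\{|y-z(x)^Tc|\le h\}$ give $|H_n^{1/2}-A_\mu^{1/2}|\le\epsilon_n$. The sets $\{|z(x)^T(b-c)|\le h\}$, with the triangle inequality in $L^2(\nu)$, give $|H_{n,\nu}^{1/2}-A_\nu^{1/2}|\le\epsilon_n$ for every $\nu$. Hence

$$|D_n(\nu)-D(\mu,\nu)|\le2\epsilon_n\qquad\text{for all }\nu\in\mathcal P.$$

It follows that $\mu\in\mathcal S_n$, that $D(\mu,\nu)\le4\epsilon_n$ on $\mathcal S_n$, and that $D(\mu,\hat\mu_n)\le4\epsilon_n+1/n\le5\epsilon_n$. ∎

## Appendix C: Proof of Theorem 3

Observing $(X,Y)$ is equivalent to observing $(\Theta,\Theta^TB)$. Let $P_\mu$ be the law of one observation.

Suppose that $P_\mu^n$ and $P_\nu^n$ are within $1/4$ in total variation. Under $\mu$, an honest set then contains both $\mu$ and $\nu$ with probability at least $1-2\alpha-1/4>1/2$. We call this the two-point bound. Its hypothesis holds if $n\chi^2(P_\nu,P_\mu)\le1/5$.

*Proof of (i).* For the first claim, take two distinct points of $K$. Compare the weights $(1/2,1/2)$ with $(1/2+cn^{-1/2},\,1/2-cn^{-1/2})$ and use the two-point bound.

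Now let $k\ge2$, and let $\gamma:[-1,1]^k\to K$ be a smooth embedding. Choose $N\ge ch^{-k}$ disjoint balls of small radius $h$ with centers $u^{(i)}\in[-1/2,1/2]^k$. Put $\psi(u)=u_1(1-|u|)_+$ and $\psi_i(u)=\psi\{(u-u^{(i)})/h\}$. For $a\in\{-1,1\}^N$, let $\mu_a$ be the image under $\gamma$ of the density $2^{-k}(1+\sum_ia_i\psi_i)$.

The function $h\sum_i(a_i-a_i')\psi_i$ has bounded Lipschitz constant, and $\gamma^{-1}$ is Lipschitz. Writing $\mathrm{Ham}$ for Hamming distance, we obtain

$$W_1(\mu_a,\mu_{a'})\ge c_1h^{k+1}\,\mathrm{Ham}(a,a'). \tag{8}$$

Let $a$ and $a'$ differ only at $i$, and condition on $\Theta=\theta$. Put $y(u)=\theta^T\gamma(u)$, $\rho=|\nabla y(u^{(i)})|$ and $s=c_2\rho$. For a small fixed $c_2$, the ball of radius $s$ about $u^{(i)}$ lies in the cube, and $|\nabla y-\nabla y(u^{(i)})|\le\rho/2$ on it.

Suppose first that $h\le s/12$. The two conditional laws differ only on the interval $I_0$ with center $y(u^{(i)})$ and half-length $3\rho h/2$. Integrating along lines parallel to $\nabla y(u^{(i)})$ shows that their difference has density at most $Ch^{k-1}/\rho$ in absolute value. Each such line passing within $s/12$ of $u^{(i)}$ attains every value of $I_0$ inside the ball. Both laws therefore dominate $cs^{k-1}/\rho$ times Lebesgue measure on $I_0$. The conditional $\chi^2$ divergence is at most

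$$C\,\rho h\,\frac{(h^{k-1}/\rho)^2}{s^{k-1}/\rho}\le Ch^{2k-1}\rho^{1-k}.$$

If $h>s/12$, the same bound follows from data processing and $\chi^2(\mu_{a'},\mu_a)\le Ch^k$.

The direction $\Theta$ has a bounded density and the derivative of $\gamma$ has rank $k$. Hence $\mathrm{pr}(\rho\le v)\le Cv^k$ for all $v>0$, and $E\rho^{1-k}\le C$. It follows that $\chi^2(P_{\mu_{a'}},P_{\mu_a})\le Ch^{2k-1}$.

Take $h=cn^{-1/(2k-1)}$, so that neighboring sample laws are within $1/4$ in total variation. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives $\max_aE_a\mathrm{Ham}(\hat a,a)\ge3N/8$ for every estimator $\hat a$.

Suppose an honest set has diameter at most $r$ with probability at least $1-\alpha$ throughout $\mathcal P(K)$. Choose $\hat a$ with $\mu_{\hat a}$ in the set whenever this is possible. By (8),

$$E_a\mathrm{Ham}(\hat a,a)\le2\alpha N+r/(c_1h^{k+1}).$$

Since $2\alpha\le1/5$, we conclude that $r\ge cNh^{k+1}\ge c'h$.

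*Proof of (ii).* Parametrize a short arc through $b_*$ by $\gamma:[-1,1]\to K$, with $\theta^T\gamma'\ge c$ for all $\theta$ in the support of $\Theta$. Write $\mu=\pi\mu_0+(1-\pi)\mu_1$, where $0<\pi<1$ and $\mu_0$ is the image of the uniform law under $\gamma$.

Let $v(u)$ be a smooth normal field along the arc, not identically zero, that vanishes near $u=\pm1$. Let $\nu_0$ be the equal mixture of the images of the uniform law under $\gamma+sv$ and $\gamma-sv$. Put $\nu=\pi\nu_0+(1-\pi)\mu_1$. For small $s>0$, we have $\nu\in\mathcal P$ and

$$W_1(\mu,\nu)\ge\int\mathrm{dist}(b,K)\,d\nu(b)\ge cs.$$

For small $|s|$, the map $u\mapsto\theta^T\{\gamma(u)+sv(u)\}$ is an increasing diffeomorphism onto an interval that does not depend on $s$. The induced density $f_s(y\mid\theta)$ is bounded below on that interval. Its second derivative in $s$ is bounded uniformly in $y$ and $\theta$. Hence $(f_s+f_{-s})/2-f_0=O(s^2)$.

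By convexity of the $\chi^2$ divergence, $\chi^2(P_\nu,P_\mu)\le Cs^4$. Take $s=cn^{-1/4}$ and use the two-point bound.

*Proof of (iii).* Parametrize a small neighborhood of $b_*$ by $\gamma:[-1,1]^k\to K$, with $\theta^T\partial_1\gamma\ge c$ for all $\theta$ in the support of $\Theta$. Let $\psi\ge0$ be a nonzero smooth function supported inside the cube. For $\lambda\ge1$, put

$$q_\lambda(u)=\lambda^{-1}\partial_2\{\psi(u)\sin\lambda u_2\}=\psi\cos\lambda u_2+\lambda^{-1}(\partial_2\psi)\sin\lambda u_2.$$

This function has integral zero and is bounded uniformly in $\lambda$. Let $\nu$ be $\mu$ plus the image of $c_3q_\lambda(u)\,du$ under $\gamma$. For a small fixed $c_3>0$, we have $\nu\in\mathcal P(K)$.

Extend the coordinate $u_2$ smoothly off $M$, and test against $\lambda^{-m}\cos\lambda u_2$ times a fixed cutoff. This gives $d_m(\mu,\nu)\ge c\lambda^{-m}$ for large $\lambda$.

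Given $\theta$, change variables from $u$ to $(y,u_2,\dots,u_k)$, where $y=\theta^T\gamma(u)$. The difference of the conditional laws has density

$$c_3\int\big(\tilde\psi_1\cos\lambda u_2+\lambda^{-1}\tilde\psi_2\sin\lambda u_2\big)\,du_2\cdots du_k,$$

where $\tilde\psi_1$ and $\tilde\psi_2$ are $\psi/\partial_1y$ and $\partial_2\psi/\partial_1y$ written in the new variables. These amplitudes are smooth and compactly supported, with supports and derivatives bounded uniformly in $\theta$. Integrating by parts $N$ times in $u_2$ shows that $P_\nu$ and $P_\mu$ are within $C_N\lambda^{-N}$ in total variation. Take $N\ge m/\delta$ and $\lambda=(4C_Nn)^{1/N}$, and use the two-point bound.

If $M$ is analytic, take $\gamma$ analytic and $\psi$ in the Gevrey class of order 2. This class is stable under products, differentiation and analytic changes of variables (Hörmander, 1990, Proposition 8.4.1). Treating $\theta$ as an additional variable in a compact set, we get $C_N\le C^{N+1}(N!)^2$. Optimizing over $N$ bounds the total variation by $Ce^{-c\sqrt\lambda}$, so $\lambda=C(\log n)^2$ suffices.

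*Proof of (iv).* Use the same perturbation with $\gamma(u)=u_1(1,0,\dots,0)^T+\gamma(0,u')$, where $u'=(u_2,\dots,u_k)$. Work with the unnormalized response $y=u_1+z^T\gamma(0,u')$. The $N$th derivatives of the amplitudes in $u_2$ have $L^1(dy\,du')$ norm at most $C_N|z|^N$. The total variation is therefore at most $C_N\lambda^{-N}E|Z|^N$, and the proof ends as before. ∎

## Appendix D: Proof of Theorem 4

Coverage follows from Theorem 2 in each arm. Let $\mu$ be the true joint law, let $\nu\in\mathcal S_n^*$, and denote their margins by $\mu_a$ and $\nu_a$.

The function $|b_{0a}-\psi_a(s)|$ is Lipschitz and vanishes $\mu_a$-almost surely. Its mean under $\nu$ is thus at most $CW_1(\mu_a,\nu_a)$. Replacing each $b_{0a}$ by $\psi_a(s)$ therefore moves $\nu$ by at most $C\sum_aW_1(\mu_a,\nu_a)$.

The resulting law and $\mu$ are images of their slope margins under the same Lipschitz map, so they are within $CW_1(\mu_0,\nu_0)$ of each other. Hence $W_1(\mu,\nu)\le C\sum_aW_1(\mu_a,\nu_a)$. On the coverage event, each term is at most the diameter in its arm. ∎
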